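# Deciding whether a finite-state machine can be learned from the prefixes of a single string is EXPSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a smallest deterministic finite automaton consistent with the labeled prefixes of one string is known to be NP-hard. We ask the converse question: which machines are the answer to some instance of this problem? We show that it is EXPSPACE-complete to decide whether a given machine is the unique smallest machine consistent with one of its own runs, and likewise whether it has a checking sequence. This holds over binary alphabets, even for machines made of a strongly connected part and a single transition into a sink. When a suitable run exists for an $m$-state machine, the shortest one has length $2^{2^{\Theta(m\log m)}}$ in the worst case. The results apply to DFAs, Moore machines, and Mealy machines.

## 1 Introduction

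A standard way to learn a deterministic finite automaton (DFA) is to output a smallest one consistent with the sample. Gold (1978) and Angluin (1978) proved this task NP-hard. Dumitru, Yoshinaka, and Shinohara (2026) showed that it stays NP-hard when the sample consists of all prefixes of one binary string, as happens when a black box is observed without ever being reset. In that setting, even a learner with unlimited time may fail, because no single run may determine the target. It is therefore natural to ask which machines can be learned from a single run, and how long that run must be.

Two cases are classical. If resets are available, every minimal Mealy machine is the unique smallest machine consistent with a set of runs of polynomial total length (Vasilevskii, 1973; Chow, 1978). Without resets, every minimal strongly connected Mealy machine has a *checking sequence*, a single input that determines it up to the choice of the initial state (Moore, 1956). Polynomial length again suffices (Vasilevskii, 1973; Yannakakis and Lee, 1995). Neither result covers a machine that cannot be reset and can take an irreversible step.

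The closest complexity result concerns the *prime* DFAs of Kupferman and Mosheiff (2015), whose languages are not intersections of languages of smaller DFAs. After lower bounds by Spenner (2026) and Ruszil (2026), Delb et al. (2026) proved that primality is EXPSPACE-complete. In Section 3 we observe that their construction makes it EXPSPACE-hard, over a larger alphabet, to decide whether a DFA is *one of* the smallest DFAs consistent with one of its runs. That argument does not give uniqueness, which both learning and testing require.

In this paper, we show that it is EXPSPACE-hard to distinguish machines that are the *unique* smallest explanation of some run from machines whose every run has a strictly smaller explanation. Hence single-run learnability and the existence of a checking sequence are both EXPSPACE-complete. Our machines are total, have binary alphabets, and have just one irreversible transition. We also show that this one transition raises the worst-case length of a shortest checking sequence from polynomial to $2^{2^{\Theta(m\log m)}}$. To our knowledge, neither the complexity nor the length had been determined before.

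## 2 Preliminaries

We write $[i,j]=\{i,\dots,j\}$. A *machine* is a DFA, a Moore machine, or a Mealy machine with a total transition function and outputs in $\{+,-\}$. Its number of states is $|M|$. A DFA is read as a Moore machine by labeling its accepting states $+$ and its other states $-$. A Moore machine is read as a Mealy machine by letting each transition output the label of its target.

Two Moore or Mealy machines *agree* on a string $w$ if they produce the same output string on it. Two DFAs agree on $w$ if they accept the same prefixes of $w$. A *rival* of $M$ on $w$ is a machine of the same type, with at most $|M|$ states, that agrees with $M$ on $w$. We say that $w$

- *identifies* $M$ if every rival is isomorphic to $M$;
- *checks* $M$, or is a checking sequence, if every rival is isomorphic to $M$ up to the choice of the initial state;
- *certifies* $M$ if every rival has exactly $|M|$ states.

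Each property implies the next. The first says that every learner returning a smallest consistent machine recovers $M$ from its run on $w$.

**Problem 1 (Identify, Check, Certify).** Given a machine $M$, decide whether some string identifies, checks, or certifies $M$, respectively.

**Lemma 1.** *Over binary alphabets, the three problems are in EXPSPACE. If an $m$-state machine has a string with one of the three properties, then it has one of length $2^{2^{O(m\log m)}}$.*

*Proof.* There are $2^{O(m\log m)}$ machines with states in $[1,m]$. Associate with $w$ the vector that records, for each of them, its current state or the fact that it disagrees with $M$ on $w$. This vector determines whether $w$ has the property, and it can be updated letter by letter in exponential space. A shortest suitable string never repeats a vector, which gives the length bound. Guessing the string and applying Savitch's theorem gives the space bound. ∎

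## 3 Moore's experiment

We recall Moore's (1956) method of eliminating rivals one at a time, stated with the covering relation of Paull and Unger (1959).

A string is *safe* from a state $p$ of $M$ if its path stays in the strongly connected component of $p$. A state $h$ of another machine *covers* $p$ if $h$ and $p$ produce the same output on every string that is safe from $p$. If $h$ covers $p$ and both read a string that is safe from $p$, the resulting states are again in the covering relation. We use this fact throughout.

**Lemma 2.** *Every string $w$ has an extension $ww'$, with $w'$ safe from the state of $M$ after $w$, such that the state of every rival on $ww'$ after reading $ww'$ covers the state of $M$ at that time.*

*Proof.* While some rival is in a state that does not cover the current state of $M$, append a safe string on which their outputs differ. Each step eliminates a rival, and there are finitely many up to isomorphism. ∎

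**Example 1.** Let $M$ have accepting states $0,1,2$ and a rejecting sink. The letter $0$ adds one modulo $3$. The letter $1$ leads from state $0$ to the sink and loops elsewhere. Until it enters the sink, $M$ looks like a one-state DFA. Now apply Lemma 2, move to state $0$, and read $0001$. A rival passes through accepting states $c_0,c_1,c_2$ that cover $0,1,2$. If $c_j$ also covered some $i\ne j$, it would accept $0^{3-j}1$, which the run shows it rejects. So the three states are distinct, and the string certifies $M$.

Lemma 2 also explains the link with primality. Let $A$ be a minimal DFA with at least two states whose only rejecting state is a sink. Then $A$ is prime if and only if some $v\notin L(A)$ is accepted by every smaller DFA that accepts all of $L(A)$. Form $A'$ by adding a letter $\rho$ that fixes the sink and sends all other states to the initial state.

If such a $v$ exists, the string from Lemma 2 followed by $\rho v$ certifies $A'$. Suppose that none exists. A run that avoids the sink is explained by one state. For any other run, let $v$ be the factor that ends on entering the sink and begins after the preceding $\rho$, or at the start. Take a smaller DFA that accepts all of $L(A)$ and rejects $v$. Make its rejecting states absorbing, and let $\rho$ reset its accepting states. The result agrees with $A'$ on the run.

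The DFAs of Delb et al. (2026, Lemma 5.3) have this form, so their reduction yields the hardness of Certify when the alphabet is not restricted. Identify and Check need more. A checking sequence must traverse every transition, so only one transition may enter the sink. All other machines of the *same* size must also be excluded.

## 4 Finding sure strings of uncertain DFAs

This section establishes the problem from which we reduce.

An *uncertain DFA* $U$ is a DFA $(Q,\Gamma,\delta,F,q_0)$ together with a partition $\mathcal P$ of $Q$ into *blocks* and a letter $\nu\in\Gamma$. We write $[q]$ for the block of $q$, and require that $[\delta(q,\nu)]$ depend only on $[q]$. A *resolution* $R$ is a DFA obtained by replacing each $\delta(q,\nu)$ with an arbitrary state of the same block. Its transition function is denoted by $\delta_R$. A string is *sure* if every resolution accepts it.

Barceló, Libkin, and Reutter (2013) proved EXPSPACE-hardness of a similar problem for regular expressions with parameters. We follow their idea of describing exponentially many automata at once and using an extra choice to impose regular constraints. As in Kozen (1977), each automaton watches one tape cell. We give a direct proof because we need this particular form of uncertainty, and $n^n$ cells from only $O(n)$ states.

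### 4.1 Cell systems

A *cell system* consists of a finite set $C$, an initial value $c_0\in C$, a subset $C_+\subseteq C$, and a set $T$ of maps $C\times\{<,=,>\}\to C$. For $n\ge2$, the *cells* are the elements of $[0,n-1]^n$ in lexicographic order. Initially each holds $c_0$.

An *instruction* $(t,\eta)$ consists of a map $t\in T$ and a cell $\eta$. It changes the value $c$ of every cell $\theta$ to $t(c,\kappa)$, where $\kappa$ is the result of comparing $\theta$ with $\eta$. A sequence of instructions is *successful* if it leaves all values in $C_+$.

**Lemma 3.** *Given a cell system and $n$ in unary, it is EXPSPACE-hard to decide whether a successful sequence exists. For one fixed system, the shortest successful sequence has length $2^{n^n}-1$.*

*Proof.* In both constructions, every unspecified value of a map is an absorbing failure value outside $C_+$.

For the second claim, take $c_0=0$, $C_+=\{1\}$, and one map with $t(1,<)=0$, $t(0,=)=1$, and $t(b,>)=b$ for $b\in\{0,1\}$. An instruction avoids failure exactly when it increments the binary number held by the cells.

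For the first claim, it is EXPSPACE-hard to decide whether a given one-tape Turing machine, started in state $p_0$ at the left end of a blank tape, accepts within $n^n$ cells. We may assume that the head moves at every step. A cell will hold a triple consisting of the machine state, a tape symbol, and the position of the cell relative to the head.

One map sends $(c_0,\kappa)$ to $(p_0,\text{blank},\kappa)$ for $\kappa\in\{=,>\}$. It avoids failure only in the first instruction, and only if $\eta$ is the first cell. A right move from state $p$ and symbol $a$ to $p'$ and $a'$ gives the map
$$((p,b,<),<)\mapsto(p',b,<),\qquad ((p,a,=),<)\mapsto(p',a',<),\qquad ((p,b,>),\kappa)\mapsto(p',b,\kappa)$$
for all symbols $b$ and $\kappa\in\{=,>\}$. It avoids failure exactly when the move applies and $\eta$ is the successor of the head cell, and it then performs the move. Left moves are symmetric. Let $C_+$ consist of the triples with an accepting state. ∎

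### 4.2 Simulation by an uncertain DFA

Fix an order on $C$. We use the letters $\nu,\uparrow,\downarrow$, the brackets $[_c$ and $]_c$ for $c\in C$, and the elements of $T$. The instruction $(t,\eta)$, with $\eta=(\eta_0,\dots,\eta_{n-1})$, is written
$$\Big(\prod_{j=0}^{n-1}\ \prod_{c\in C}\ [_c\,\uparrow^{j}\,\nu\,\downarrow^{\eta_j}\,]_c\Big)\,t .$$
Each bracketed factor is a *probe*, and each inner product is a *round*. A concatenation of written instructions is *well formed*.

**Lemma 4.** *From a cell system and $n$, one can construct in polynomial time an uncertain DFA with $O(n+|C|)$ states over this alphabet whose sure strings are exactly the strings $\nu v$, where $v$ is a written successful sequence.*

*Proof.* The *cell automaton* has the states $C\times\{<,=,>\}$, $p_0,\dots,p_{n-1}$, and $r_{-1},r_0,\dots,r_{n-1}$. It starts in $(c_0,=)$ and accepts in $C_+\times\{=\}$. The set $\{r_0,\dots,r_{n-1}\}$ is a block. All transitions are loops except the following.

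- $[_c$ sends $(c,=)$ to $p_0$.
- $\uparrow$ sends $p_j$ to $p_{j+1}$ for $j<n-1$.
- $\nu$ sends every $p_j$ to $r_0$.
- $\downarrow$ sends $r_i$ to $r_{i-1}$ for $i\ge0$.
- $]_c$ sends $r_i$ to $(c,\kappa)$, where $\kappa$ compares $i$ with $0$.
- $t\in T$ sends $(c,\kappa)$ to $(t(c,\kappa),=)$.

A resolution sends each $p_j$ to some $r_{\theta_j}$. It thereby selects a cell $\theta$, and every cell can be selected. The probe for $c$ in round $j$ takes $(c,=)$ to $(c,\kappa)$, where $\kappa$ compares $\theta_j$ with $\eta_j$, and it fixes all other pairs. The rounds therefore compare $\theta$ with $\eta$ lexicographically. So, on well-formed strings, the resolution computes the value of cell $\theta$.

A string is well formed if and only if it satisfies four conditions.

1. It belongs to $\big((\prod_{c}[_c\uparrow^*\nu\downarrow^*]_c)^+\,T\big)^*$.
2. All exponents are below $n$. The $\uparrow$-exponent is $0$ in a probe that begins the string or follows a letter of $T$, and it is $n-1$ in a probe followed by a letter of $T$.
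3. Of two adjacent probes, the second has the same $\uparrow$-exponent as the first, plus one if it begins a round.
4. Adjacent probes of the same round have equal $\downarrow$-exponents.

Conditions 1 and 2 are checked by DFAs with $O(|C|)$ and $O(n)$ states. Given these, each of Conditions 3 and 4 is checked by two DFAs with $O(n)$ states. One handles probes $1$ and $2$, probes $3$ and $4$, and so on, while the other handles the remaining pairs. Each counts up in the first probe of a pair and down in the second, skipping the comparison if a letter of $T$ intervenes.

Take the disjoint union of the cell automaton and these six DFAs, and add a rejecting sink. Add a block of seven new states that copy the seven initial states, except that $\nu$ takes them to the sink. Add a rejecting initial state that goes to this block on $\nu$ and to the sink on other letters. All remaining blocks are singletons. No well-formed string begins with $\nu$. Hence a string is sure exactly when it has the form $\nu v$, where $v$ is accepted by the six DFAs and by every resolution of the cell automaton. ∎

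## 5 Recognizing machines learnable from single binary strings

We now turn an uncertain DFA $U$ into a binary DFA $M$ with three parts. Part 1 knows the state of $U$ but cannot read $\nu$. Part 2 can read $\nu$ but knows only the block. Part 3 reads all of $\Gamma$ and remembers nothing. A rival can save states by overlaying the three parts, but it must then commit to a resolution of $U$. It will be able to follow the decisive run into the sink only if that resolution rejects the string last read in part 3.

### 5.1 The reduction

By adding isolated accepting states as singleton blocks, we may assume that $F\neq\emptyset$ and that $4$ divides $|\mathcal P|$. Fix a cyclic order of the blocks, a cyclic order within each block, and a *leader* in each block. Let
$$G=\{(u_1,u_2,u_3)\in\mathbb Z_4^3\mid u_1+u_2=u_3\}.$$

For a resolution $R$, define a partial transition system $B_R$. It has *main* states $q\in Q$, *grid* states $u\in G$, a *hub* $o$, and two further states $\alpha,\beta$. Its alphabet $\Omega$ consists of $\Gamma$ and twelve new letters, and its transitions are listed below.

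| Letter | From | To | Visible in parts |
|---|---|---|---|
| $\gamma\in\Gamma-\{\nu\}$ | $q$ | $\delta(q,\gamma)$ | 1, 3 |
| $\nu$ | $q$ | $\delta_R(q,\nu)$ | 2, 3 |
| $\mathsf{reset}$ | $q$ | $q_0$ | 1, 3 |
| $\mathsf{turn}$ | $q$ | the next state of $[q]$ | 1, 2 |
| $\mathsf{next}$ | $q$ | the leader of the next block | 1, 2 |
| $\mathsf{home}$ | $q$ | $o$ if $q\in[q_0]$, otherwise $q$ | 1, 2 |
| $\mathsf{lead}$ | $q$ | $o$ if $q$ is a leader, otherwise $q$ | 1 |
| $\mathsf{grid}$ | $q$ | $(0,0,0)$ | 1, 2, 3 |
| $g_1$ | $u$ | $u+(1,0,1)$ | 1, 2, 3 |
| $g_2$ | $u$ | $u+(0,1,1)$ | 1, 2, 3 |
| $t_i$ for $i\in[1,3]$ | $u$ | $o$ if $u_i=0$, otherwise $u$ | $i$ |
| $t_i$ for $i\in[1,3]$ | $o$ | $q_0$ | $i$ |
| $\#$ | $q$ | $\beta$ if $q\in F$, otherwise $\alpha$ | none |

With a new symbol $z$, define projections by
$$\pi_1(q)=q,\qquad \pi_2(q)=[q],\qquad \pi_3(q)=z,\qquad \pi_i(u)=(i,u_i),\qquad \pi_i(o)=o .$$
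The system $A$ consists of $o,\alpha,\beta$ and three disjoint *parts*. Part $i$ has main states $\pi_i(Q)$ and grid states $\pi_i(G)$. Every transition $s\xrightarrow{\omega}s'$ visible in part $i$ gives a transition $\pi_i(s)\xrightarrow{\omega}\pi_i(s')$ of $A$. In addition, $A$ has
$$z\xrightarrow{\#}\alpha\qquad\text{and}\qquad \pi_1(q)\xrightarrow{\#}\beta\quad\text{for }q\in F .$$
The table shows that $A$ is deterministic and independent of $R$. We call main, grid, and hub states *ordinary*, and these are their three *kinds*. The ordinary states of $A$ are mutually reachable.

Next we encode $A$ in binary. Like Dumitru et al. (2026), we use long sequences of $0$-transitions as weights in the state count. Number the letters $\omega_2,\dots,\omega_{|\Omega|+1}$. Let $k$ be the least integer with $k\ge|\Omega|+2$ and $k\equiv1\pmod 4$, and define $\ell$ by
$$(k+1)(|\mathcal P|+1)-4(\ell+1)=2. \tag{1}$$
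Then $\ell$ is an integer and $\ell\ge(5k-1)/4>k+1$.

Give main states length $k$, grid states length $\ell$, the hub length $k+1$, $\alpha$ length $3$, and $\beta$ length $1$. Each state $s$ becomes a *gate* $\langle s\rangle$ and a cycle of states $\langle s,j\rangle$, with $j$ taken modulo the length of $s$. We add one more gate $e$ and a sink $\bot$.

| State | On $0$ | On $1$ |
|---|---|---|
| $\langle s,j\rangle$, $s$ ordinary | $\langle s,j+1\rangle$ | $\langle s'\rangle$ if $s\xrightarrow{\omega_j}s'$, and $e$ if there is no such transition |
| $\langle\alpha,j\rangle$ | $\langle\alpha,j+1\rangle$ | $e$ if $j=0$, otherwise $\langle o\rangle$ |
| $\langle\beta,0\rangle$ | $\langle\beta,0\rangle$ | $\langle o\rangle$ |
| $\langle s\rangle$ | $e$ | $\langle s,0\rangle$ |
| $e$ | $\langle o\rangle$ | $\bot$ |
| $\bot$ | $\bot$ | $\bot$ |

The initial state is $\langle o,0\rangle$. The accepting states are the gates and the states $\langle s,0\rangle$ with $s$ ordinary.

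Let $M$ be this DFA, and let $m=|M|=O(|Q||\Gamma|)$. Its states other than $\bot$ form one strongly connected component, whose only exit is $e\xrightarrow{1}\bot$. By (1), applying the same encoding to $B_R$ gives $m-2$ states.

Extend $\tilde\omega_j=0^j11$ to strings over $\Omega$ by concatenation. If $v$ leads from $s$ to $s'$ in $A$, then $\tilde v$ safely leads from $\langle s,0\rangle$ to $\langle s',0\rangle$.

The *signature* of a state is its output on $0^{2\ell}$. We use it in the way Hennie (1964) uses a distinguishing sequence. For ordinary $s$, the signature of $\langle s,j\rangle$ contains both symbols and determines $j$ and the kind of $s$. Gates have the signature $+^{2\ell}$, and all remaining states have $-^{2\ell}$. A covering state has the signature of every state it covers.

### 5.2 Correctness

**Lemma 5.** *Let $s\ne s'$ be ordinary states of $A$. Suppose that they have different kinds, or lie in the same part, or equal $\pi_1(q)$ and $\pi_2(q')$ with $[q]\ne[q']$. Then no state covers both $\langle s\rangle$ and $\langle s'\rangle$, or both $\langle s,j\rangle$ and $\langle s',j\rangle$.*

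*Proof.* Reading $1$ reduces the claim for gates to the claim for cycle states. Different kinds have different signatures. For equal kinds, reading zeros reduces the claim to $j=0$. It then suffices to find a string over $\Omega$ that is defined from both $s$ and $s'$ and takes exactly one of them to the hub.

For grid states of part $i$, apply $g_1$ or $g_2$ until one has value $0$, and then apply $t_i$. For main states belonging to different blocks, apply $\mathsf{next}$ until one belongs to $[q_0]$, and then apply $\mathsf{home}$. For states of part 1 in the same block, apply $\mathsf{turn}$ until one is the leader, and then apply $\mathsf{lead}$. ∎

**Lemma 6.** *If $U$ has no sure string of length at most $|w|$, then some DFA with $m-1$ states agrees with $M$ on $w$.*

*Proof.* Both DFAs below use a new accepting state $*$, which loops on $0$ and goes to $\langle o,0\rangle$ on $1$.

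After entering the cycle of $\alpha$, the machine $M$ rejects until it reads a $1$. It then alternates between the accepting states $e$ and $\langle o\rangle$ until the next $1$ takes it to $\langle o,0\rangle$ or to $\bot$. Call this an *excursion*. Replace the cycle of $\alpha$ by one rejecting state that loops on $0$ and goes to $*$ on $1$. The resulting DFA has $m-1$ states and agrees with $M$ on $w$ unless an excursion ends in $\bot$.

Suppose that an excursion does end in $\bot$. In $A$, the state $\alpha$ is entered only from $z$ by $\#$. The state $z$ is entered only from $z$ by a letter of $\Gamma\cup\{\mathsf{reset}\}$, or from $o$ by $t_3$. So the transitions of $A$ simulated just before this excursion spell $\mathsf{reset}\,v\,\#$ or $t_3\,v\,\#$ for some $v\in\Gamma^*$. Since $|v|\le|w|$, some resolution $R$ rejects $v$.

Let $H$ be the encoding of $B_R$, with $*$ added and the following transitions redirected to it:

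- the $0$-transition of every gate other than $e$ and $\langle o\rangle$;
- every transition into $\langle o\rangle$ from $\langle\beta,0\rangle$ or from the cycle of an ordinary state.

Then $|H|=m-1$. Until $M$ enters $\bot$, the pair of current states of $M$ and $H$ has one of these forms:

1. $(\langle\pi_i(s),j\rangle,\langle s,j\rangle)$ or $(\langle\pi_i(s)\rangle,\langle s\rangle)$, with $s$ ordinary;
2. $(p,p)$, with $p$ among $e,\langle\alpha\rangle,\langle\beta\rangle,\langle\alpha,j\rangle,\langle\beta,0\rangle$;
3. $(\langle\alpha\rangle,\langle\beta\rangle)$ or $(\langle\alpha,j\rangle,\langle\beta,0\rangle)$;
4. $(\langle o\rangle,*)$, $(e,*)$, or $(e,\langle s\rangle)$ with $s\ne o$.

To verify this, consider a pair of cycle states of form 1 reading $1$. A projected transition of $A$ yields form 1 or $(\langle o\rangle,*)$. A $\#$-transition of $A$ yields form 2 or 3. A missing transition of $A$ yields $(e,e)$ or form 4. All other cases can be read off the second table. The two states of each pair have the same label.

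After the $\mathsf{reset}$ or $t_3$ that precedes $v$, the machine $H$ is in the cycle of $q_0$. It then follows $R$ on $v$ to a state outside $F$, so $\#$ takes it to $\langle\alpha,0\rangle$ together with $M$. The last excursion uses no redirected transition. Thus $H$ and $M$ enter $\bot$ together, and they agree on $w$. ∎

**Lemma 7.** *If $U$ has a sure string, then some string identifies $M$ as a Mealy machine.*

*Proof.* Let $v$ be sure, and put
$$w=0^{2\ell}\cdot w_1\cdot w_2\cdot\widetilde{\mathsf{reset}\,v\,\#}\cdot000\cdot1001\cdot0^{2\ell}1\cdot w_3 .$$
Here $w_1$ and $w_3$ are supplied by Lemma 2, and $w_2$ safely takes $M$ to $\langle z,0\rangle$. The code of $\#$ ends by passing through $\langle\alpha\rangle$ to $\langle\alpha,0\rangle$. The factor $000$ goes once around that cycle, and $1001$ visits $e,\langle o\rangle,e,\bot$.

Let $N$ be a rival on $w$. From the end of $w_1$ until $M$ leaves its first component, the state of $N$ covers the state of $M$. By strong connectivity and the choice of $w_3$, every state of $M$ is covered by some state of $N$.

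*Step 1: seven special states.* Call $e$, $\langle\alpha\rangle$, $\langle\beta\rangle$, the three states $\langle\alpha,j\rangle$, and $\langle\beta,0\rangle$ *special*. Call the other $m-7$ states of $M$ *solid*. During the passage just described, let $N$ be

- in $a$ when $M$ is in $\langle\alpha\rangle$;
- in $c_0,c_1,c_2$ at the next three steps;
- in $b$ and $d$ at the last two steps before $\bot$, when $M$ is in $\langle o\rangle$ and $e$.

We claim the following.

(i) *The state $d$ covers only $e$.* Any other candidate is a gate $\langle s\rangle$. From there the string $1\,0^{2\ell}1$ is safe and ends with output $+$, whereas the run shows that $d$ outputs only $-$ on it.

(ii) *The state $c_j$ covers only $\langle\alpha,j\rangle$.* The sink is excluded by the output on $1$. The other candidates are $\langle\beta,0\rangle$ and $\langle\alpha,i\rangle$ with $i\ne j$. From these, $0^{3-j}1001$ safely leads to the accepting state $\langle o,0\rangle$, whereas the last output of $c_j$ on it is $-$.

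(iii) *The state $a$ does not cover $\langle\beta\rangle$.* Otherwise $c_0$ would cover $\langle\beta,0\rangle$.

Choose $a'$ covering $\langle\beta\rangle$ and $c'$ covering $\langle\beta,0\rangle$. By (i)–(iii) and the signatures, the seven states $d,c_0,c_1,c_2,c',a,a'$ are distinct. None of them covers a solid state: for $c',a,a'$, this follows from the signature and the output on $1$. Hence
$$\text{at most } m-7 \text{ states of } N \text{ cover a solid state.} \tag{2}$$

*Step 2: no state of $N$ covers two solid states.* Suppose that one does. Neither of the two is $\bot$, whose signature is unique among solid states. After reading $1$ or some zeros, we obtain a state covering $\langle s,0\rangle$ and $\langle s',0\rangle$ for distinct ordinary $s,s'$. By Lemma 5, they have the same kind and lie in different parts $i\ne i'$. Applying $\mathsf{grid}$ if necessary, we may assume that they are grid states.

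On any two coordinates, the vectors $(1,0,1)$ and $(0,1,1)$ generate $\mathbb Z_4^2$. The letters $g_1,g_2$ therefore lead to all $16$ pairs of a grid state of part $i$ and a grid state of part $i'$. For each pair, choose $\ell+1$ states of $N$: one covering both gates, and one covering both cycle states at each position. Also choose a state covering each of the $(k+1)|Q|$ states that encode the main states of part 1, each of the $k+2$ states that encode the hub, and $\bot$.

The chosen states are distinct by the signatures and Lemma 5. By (1), their number is
$$16(\ell+1)+(k+1)|Q|+(k+2)+1=m-9 .$$
By (2), at most two further states cover a solid state. So for some $j\in[0,2]$, no further state has the signature of position $j$ of a main cycle. Let $h_q$ be the chosen state covering $\langle\pi_1(q),j\rangle$. Then *every state of $N$ that covers position $j$ of a main cycle, in any part, is one of the $h_q$.*

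For the rest of this step, applying a letter $\omega_r$ means reading $0^{r-j}110^j$, which leads from position $j$ to position $j$. This is possible because $r\ge2$. Since $h_q$ covers a state of part 1, each letter $\omega\in(\Gamma-\{\nu\})\cup\{\mathsf{reset},\mathsf{turn}\}$ takes $h_q$ to $h_{q'}$, where $q\xrightarrow{\omega}q'$ in the first table.

For each block $P$, some $h_q$ covers $\langle P,j\rangle$, and Lemma 5 gives $q\in P$. The letter $\mathsf{turn}$ fixes $P$ and cycles through its elements, so every $h_q$ covers $\langle[q],j\rangle$. Consequently $\nu$ takes $h_q$ to a state covering $\langle[\delta(q,\nu)],j\rangle$. By Lemma 5 again, that state is $h_{q'}$ for some $q'\in[\delta(q,\nu)]$. Thus $\Gamma$ acts on the states $h_q$ as a resolution of $U$.

After the first $j$ zeros of $\widetilde{\mathsf{reset}\,v\,\#}$, the state of $N$ covers $\langle z,j\rangle$, so it is one of the $h_q$. Since $v$ is sure, applying $\mathsf{reset}\,v$ takes $N$ to $h_f$ for some $f\in F$. Part 1 has the transition $f\xrightarrow{\#}\beta$, so $a$ covers $\langle\beta\rangle$. This contradicts (iii).

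*Step 3: $N$ is isomorphic to $M$.* By Step 2 and (2), each solid state is covered exactly once. In particular, $b$ is the only state covering $\langle o\rangle$, and it goes to $d$ on $0$.

Suppose that some state covers two distinct states of $M$. In view of Step 2, the signatures, and the outputs on $1$, there are three possibilities.

- The two states are $e$ and a gate $\langle s\rangle$. Reading $0$ gives a state covering $\langle o\rangle$ and $e$, which must be $b$. Then $d$ covers $\langle o\rangle$, contrary to (i).
- The two states are among the $\langle\alpha,j\rangle$ and $\langle\beta,0\rangle$. Read zeros until one is $\langle\alpha,0\rangle$, and then read $1$. This gives the first case.
- The two states are $\langle\alpha\rangle$ and $\langle\beta\rangle$. Reading $1$ gives the second case.

Since $|N|\le m$, covering is therefore a bijection. It preserves the target and output of every transition, except possibly $e\xrightarrow{1}\bot$. The run shows that this transition of $N$ outputs $-$, and that its target outputs only $-$ on $0^{2\ell}1$. Only the state covering $\bot$ does so. Finally, the prefix $0^{2\ell}$ of $w$ shows that the initial state of $N$ has the signature of $\langle o,0\rangle$, which no other state of $M$ has. ∎

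**Theorem 8.** *For DFAs, Moore machines, and Mealy machines over binary alphabets, Identify, Check, and Certify are EXPSPACE-complete. Moreover, it is EXPSPACE-hard to distinguish machines identified by some string from machines certified by none, even if they consist of one strongly connected component and a sink entered by a single transition.*

*Proof.* Membership is Lemma 1. By Lemmas 3 and 4, it is EXPSPACE-hard to decide whether $U$ has a sure string, and $M$ is computable from $U$ in polynomial time.

If there is no sure string, Lemma 6 gives a smaller rival on every string, in each of the three models. If there is one, take $w$ from Lemma 7. A DFA or Moore rival on $w$ is also a Mealy rival, so it is isomorphic to $M$ as a Mealy machine. Every state of $M$ has an incoming transition, so the isomorphism also preserves state labels. ∎

### 5.3 The length of the string

**Theorem 9.** *Fix one of the three machine types and one of the three properties. Among machines over binary alphabets that have at most $m$ states and admit a string with that property, the maximum length of a shortest such string is $2^{2^{\Theta(m\log m)}}$. The lower bound holds for machines of the form in Theorem 8.*

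*Proof.* The upper bound is Lemma 1. For the lower bound, apply Lemma 4 to the fixed system of Lemma 3. The resulting uncertain DFA has $O(n)$ states and a fixed alphabet, so $M$ has $O(n)$ states. A sure string exists, so some string identifies $M$. Every sure string has length at least $2^{n^n}-1$, and by Lemma 6 so does every string that certifies $M$. Taking $n=\Omega(m)$ gives the claim. ∎

## 6 Conclusion and future work

We have shown that recognizing the machines learnable from a single run is EXPSPACE-complete, and that the run may have to be doubly exponentially long. The exhaustive bound of Lemma 1 is optimal up to the constant in the top exponent. Both results already hold for a binary machine with one irreversible transition.

Our reduction separates $m$ states from $m-1$. It leaves open how well one can approximate the largest number of states that a single run of a given machine can force. It also relies on states that cannot be told apart without risking the sink. It would be useful to find checkable conditions on such states under which checking sequences of polynomial length exist.
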